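# A Short Eigen Analysis of the Metropolis Algorithm on the Symmetric Group

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Diaconis and Hanlon diagonalized the random transposition Metropolis chain with parameter $0<\theta\le1$, lumped to conjugacy classes. Its orthonormal eigenvectors are the coefficients of Jack symmetric functions, normed by two products of hook lengths. We give a short proof which assumes nothing about Jack functions beyond their definition. Both hook products come from evaluating one binomial series at two points. For $\theta<1$ and the chain started at the identity, we also deduce the known upper bound on the rate of convergence.

## 1. Introduction

Fix $0<\theta\le 1$ and give a permutation $\sigma$ of $n$ letters the weight $\theta^{n-c(\sigma)}$, where $c(\sigma)$ is the number of cycles. The Metropolis algorithm turns random transpositions into a Markov chain whose stationary distribution is proportional to these weights. The main result of Diaconis and Hanlon (1992, Section 4, Theorem 1) gives the eigenvalues and orthonormal eigenvectors of the induced chain on cycle types.

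Their proof, like the later account of Jiang (2015), rests on three quoted results. The first is Hanlon's (1992) identification of the eigenvectors with Jack symmetric functions. The other two are Stanley's (1989) formulas for the value of a Jack function at $(1,\dots,1)$ and for its norm. Most of the work lies in these two formulas. Stanley reaches them through the Cauchy identity, the duality between $\theta$ and $1/\theta$, skew Jack functions, and the fact that multiplying by a one-row function adds a horizontal strip. Macdonald (1995, Chapter VI) obtains them as limits of a two-parameter theory. Another route uses nonsymmetric polynomials; see Knop and Sahi (1997) and Baker and Forrester (1999).

This paper proves the whole theorem, norming constants included, without any of these tools. The idea is to expand $\prod_a(1-x_a)^{-X/\theta}$ in eigenvectors of the chain. A first order differential equation gives the coefficient indexed by a partition $\lambda$, up to a factor free of $X$. One value of $X$ then strips the first column from $\lambda$ and produces the lower hook lengths. A second value strips the first row and produces the upper hook lengths.

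Section 2 sets up the chain and states the theorem. Section 3 finds the eigenvalues and eigenvectors, by a compact version of the argument of Hanlon and Stanley. The main simplification is in section 4, which computes the norms and ends with remarks on the origin of each step. Section 5, which is not needed for the main theorem, derives the rate of convergence.

## 2. The Metropolis chain on permutations and Jack symmetric functions

Let $n\ge2$. Multiplying $\sigma\in S_n$ by a transposition $t=(i,j)$ *splits* a cycle if $i$ and $j$ lie in the same cycle of $\sigma$. Otherwise it *merges* two cycles. The chain $M$ chooses $t$ uniformly. It moves to $\sigma t$ with probability $1$ if $t$ splits and with probability $\theta$ if $t$ merges; otherwise it stays at $\sigma$. It is reversible with respect to
$$\tilde\pi(\sigma)=\theta^{n-c(\sigma)}/\Pi,\qquad \Pi=\prod_{i=0}^{n-1}(1+\theta i).$$
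Since $M$ commutes with conjugation, the cycle type of $\sigma$ is a Markov chain $\overline M$ on partitions of $n$. This chain is reversible with respect to
$$\pi(\mu)=\frac{n!\,\theta^{n-\ell(\mu)}}{z_\mu\,\Pi}.$$
Here $\ell(\mu)$ is the number of parts of $\mu$, and $n!/z_\mu$ is the number of permutations of cycle type $\mu$.

We follow Macdonald (1995) for symmetric functions in $x_1,x_2,\dots$. Thus $m_\lambda$ is a monomial symmetric function, $p_r=\sum_a x_a^r$, and $p_\mu=\prod_i p_{\mu_i}$. The phrase "$m_\lambda+$ lower terms" means $m_\lambda$ plus a combination of the $m_\mu$ with $\mu<\lambda$ in dominance order. Define an inner product by
$$\langle p_\lambda,p_\mu\rangle=\delta_{\lambda\mu}\,z_\mu\,\theta^{\ell(\mu)}.$$
The monic Jack functions are, by definition, the unique family with

$$P_\lambda=m_\lambda+\text{lower terms},\qquad \langle P_\lambda,P_\mu\rangle=0\quad(\lambda\ne\mu).\tag{2.1}$$

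See Stanley (1989, Theorem 1.1) or Macdonald (1995, VI.10). The existence of this family is needed to state the theorem, and it is the only fact about Jack functions that we quote.

For $\lambda\vdash n$, let $J_\lambda$ be the multiple of $P_\lambda$ in which $p_1^n$ has coefficient $1$. Equivalently, $x_1\cdots x_n$ has coefficient $n!$. Section 4 shows that there is such a multiple. Write
$$J_\lambda=\sum_{\mu\vdash n}C(\lambda,\mu)\,p_\mu .$$

Let $\lambda'$ be the conjugate partition and put $n(\lambda)=\sum_i(i-1)\lambda_i$. The square $(i,j)$ of $\lambda$ has lower and upper hook lengths
$$h_*(i,j)=\theta(\lambda_i-j)+(\lambda'_j-i)+1,\qquad h^*(i,j)=\theta(\lambda_i-j+1)+(\lambda'_j-i).$$
Put $j_\lambda=\prod_{s\in\lambda}h_*(s)h^*(s)$.

**THEOREM 1** (Diaconis and Hanlon). *Let $n\ge2$ and $0<\theta\le1$. The vectors*
$$g_\lambda=\frac{C(\lambda,\cdot)}{\{j_\lambda\Pi/(\theta^n n!)\}^{1/2}},\qquad\lambda\vdash n,$$
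*form an orthonormal basis of $L^2(1/\pi)$. Each $g_\lambda$ is a left eigenvector of $\overline M$, with eigenvalue*
$$\beta_\lambda=1-\theta+\frac{\theta\, n(\lambda')-n(\lambda)}{\binom n2}.$$

EXAMPLE. For $n=3$, with the classes in the order $1^3,\ 21,\ 3$:

| $\lambda$ | $\beta_\lambda$ | $C(\lambda,\cdot)$ | $j_\lambda$ |
|---|---|---|---|
| $3$ | $1$ | $(1,\,3\theta,\,2\theta^2)$ | $6\theta^3(1+\theta)(1+2\theta)$ |
| $21$ | $\frac23(1-\theta)$ | $(1,\,\theta-1,\,-\theta)$ | $\theta^2(2+\theta)(1+2\theta)$ |
| $1^3$ | $-\theta$ | $(1,\,-3,\,2)$ | $6\theta(1+\theta)(2+\theta)$ |

REMARK. The 1992 text prints $+n(\lambda)$ in $\beta_\lambda$, which would give $\beta_{1^3}=2-\theta$. It also interchanges arms and legs in the hook lengths. We have corrected these misprints, in agreement with Jiang (2015, Theorem 4.2).

## 3. Eigenvalues and eigenvectors: splitting and merging cycles

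Write $\partial_a=\partial/\partial x_a$. On symmetric polynomials define
$$D=\theta H+S,\qquad H=\frac12\sum_a x_a^2\partial_a^2,\qquad S=\sum_{a<b}\frac{x_ax_b}{x_a-x_b}(\partial_a-\partial_b).$$
These operators commute with setting the last variable to zero, so they also act on symmetric functions. Let $p_\sigma=p_\mu$ when $\sigma$ has cycle type $\mu$.

**LEMMA 1.** *For $\sigma\in S_n$,*
$$\sum_\tau M(\sigma,\tau)\,p_\tau=(1-\theta)\,p_\sigma+\tbinom n2^{-1}Dp_\sigma .$$

PROOF. By the definition of $M$, it is enough to show that
$$Hp_\sigma=\sum_{t\text{ splits}}p_\sigma+\sum_{t\text{ merges}}p_{\sigma t},\qquad Sp_\sigma=\sum_{t\text{ splits}}(p_{\sigma t}-p_\sigma).$$

Now $p_\sigma$ is the sum of $x_{w(1)}\cdots x_{w(n)}$ over the colorings $w$ of $\{1,\dots,n\}$ that are constant on cycles. The operator $H$ multiplies each term by the number of pairs $i<j$ with $w(i)=w(j)$. For a fixed pair, the terms with $w(i)=w(j)$ sum to $p_\sigma$ if $t=(i,j)$ splits, and to $p_{\sigma t}$ if it merges. This is the first identity.

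Since $S$ is a derivation, the second need only be checked on one cycle. We have
$$Sp_r=r\sum_{a<b}\sum_{k=1}^{r-1}x_a^kx_b^{r-k}=\frac r2\sum_{k=1}^{r-1}(p_kp_{r-k}-p_r).$$
For each $k$, the $r$ ordered pairs $(i,\sigma^k i)$ split an $r$-cycle into lengths $k$ and $r-k$. As $k$ varies, these pairs list each splitting transposition twice. $\square$

Identify a row vector $v$ with $f_v=\sum_\mu v(\mu)p_\mu$. Lemma 1 and the formula for $\pi$ give

$$f_{v\overline M}=(1-\theta)f_v+\tbinom n2^{-1}Df_v,\qquad \sum_\mu\frac{v(\mu)w(\mu)}{\pi(\mu)}=\frac{\Pi}{\theta^nn!}\,\langle f_v,f_w\rangle.\tag{3.1}$$

Reversibility says that $v\mapsto v\overline M$ is self-adjoint in $L^2(1/\pi)$. Hence $D$ is self-adjoint in each degree $n\ge2$. In degrees $0$ and $1$ it vanishes.

Next consider monomials. For $u\ge v$, the term of $S$ belonging to two variables $x,y$ sends
$$x^uy^v+x^vy^u\ \longmapsto\ -v\,(x^uy^v+x^vy^u)+(u-v)\sum_{v<i<u}x^iy^{u+v-i}.$$
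Call the replacement of two exponents $u,v$ by $i,\,u+v-i$, with $v<i<u$, a *squeeze*. Then $D$ acts on a symmetric polynomial term by term, as follows. A monomial whose exponents rearrange to $\lambda$ is multiplied by

$$\varepsilon_\lambda=\theta\sum_a\binom{\lambda_a}2-\sum_{a<b}\lambda_b=\theta\,n(\lambda')-n(\lambda)=\sum_{(i,j)\in\lambda}\big(\theta(j-1)-(i-1)\big),\tag{3.2}$$

and each of its squeezes is added with weight $(u-v)/2$.

Squeezes go down in dominance order. So $D$ is triangular in the basis $m_\lambda$, and hence in the basis $P_\lambda$, with diagonal entries $\varepsilon_\lambda$. A self-adjoint operator that is triangular in an orthogonal basis is diagonal. Therefore

$$DP_\lambda=\varepsilon_\lambda P_\lambda.\tag{3.3}$$

Moving a square to an earlier row increases the last sum in (3.2), so $\mu<\lambda$ implies $\varepsilon_\mu<\varepsilon_\lambda$. Expanding in the $P_\mu$ gives the following uniqueness statement.

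(3.4) *In $\ell(\lambda)$ or more variables, $P_\lambda$ is the only eigenvector of $D$ of the form $m_\lambda+$ lower terms.*

## 4. The norming constants: one series at two points

Let $\lambda^{\rm c}$ be $\lambda$ without its first column, and let $\lambda^{\rm r}=(\lambda_2,\lambda_3,\dots)$ be $\lambda$ without its first row. It will be convenient to adjoin an extra variable $x_0$ and regard a symmetric function $f(x_0,x_1,x_2,\dots)$ as a polynomial in $x_0$.

**LEMMA 2.** (a) *If $\ell=\ell(\lambda)$, then $P_\lambda(x_1,\dots,x_\ell)=x_1\cdots x_\ell\,P_{\lambda^{\rm c}}(x_1,\dots,x_\ell)$.*

(b) *$P_\lambda$ has degree $\lambda_1$ in $x_0$, with leading coefficient $P_{\lambda^{\rm r}}$.*

PROOF. (a) Raising all $\ell$ exponents by one preserves squeezes and their weights. It changes $\varepsilon_\nu$ by $\theta|\nu|-\binom\ell2$, which depends only on $|\nu|$. So the right side is an eigenvector of $D$. It is $m_\lambda+$ lower terms, and (3.4) applies.

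(b) Let $k=\lambda_1$. No exponent in $P_\lambda$ exceeds $k$, so a squeeze involving $x_0$ never produces $x_0^k$. Also $\varepsilon_{(k,\nu)}-\varepsilon_\nu=\theta\binom k2-|\nu|$ depends only on $|\nu|$. Taking the coefficient of $x_0^k$ in (3.3) thus shows that the coefficient of $x_0^k$ in $P_\lambda$ is an eigenvector of $D$. It is $m_{\lambda^{\rm r}}+$ lower terms, and (3.4) applies. $\square$

Since the $P_\nu$ are linearly independent, part (b) has the following consequence.

(4.1) *If $f=\sum f_\lambda P_\lambda$ has degree at most $k$ in $x_0$, then $f_\lambda=0$ whenever $\lambda_1>k$, and the coefficient of $x_0^k$ in $f$ is $\sum_{\lambda_1=k}f_\lambda P_{\lambda^{\rm r}}$.*

**LEMMA 3.** *If $P_\lambda$ occurs in $p_1P_\mu$, then $\lambda$ is $\mu$ with one square added.*

PROOF. Use induction on $|\mu|$. Suppose first that $\lambda_1>\mu_1$, as happens when $\mu$ is empty. The product $p_1P_\mu$ has degree $\mu_1+1$ in $x_0$ and leading coefficient $P_{\mu^{\rm r}}$. By (4.1), $\lambda_1=\mu_1+1$ and $\lambda^{\rm r}=\mu^{\rm r}$.

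Suppose now that $\lambda_1\le\mu_1$. Let $\nabla=\partial/\partial p_1$. Checking on power sums shows that $\theta\nabla$ is adjoint to multiplication by $p_1$. So $P_\lambda$ occurs in $p_1P_\mu$ exactly when $P_\mu$ occurs in $\nabla P_\lambda$.

Adjoining $x_0$ is the substitution $p_r\mapsto p_r+x_0^r$, which commutes with $\nabla$. Hence $\nabla P_\lambda$ has degree at most $\lambda_1$ in $x_0$, and the coefficient of $x_0^{\lambda_1}$ is $\nabla P_{\lambda^{\rm r}}$. By (4.1), $\mu_1=\lambda_1$ and $P_{\mu^{\rm r}}$ occurs in $\nabla P_{\lambda^{\rm r}}$. By induction, $\lambda^{\rm r}$ is $\mu^{\rm r}$ with one square added. $\square$

For real $X$ define
$$K=\prod_a(1-x_a)^{-X/\theta},\qquad [X]_\lambda=\prod_{(i,j)\in\lambda}\big(X+\theta(j-1)-(i-1)\big).$$
Identities involving the formal series $K$ are read one degree at a time.

**LEMMA 4.** *There are numbers $b_\lambda$, independent of $X$, such that $K=\sum_\lambda b_\lambda[X]_\lambda P_\lambda$.*

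PROOF. Let $K_n$ be the part of $K$ of degree $n$, so $K_0=1$. Put $E=\sum_a x_a^2\partial_a$. Multiplying $\theta(1-x_a)\partial_aK=XK$ by $x_a$ and summing over $a$ gives
$$\theta nK_n=(Xp_1+\theta E)K_{n-1}.$$
Since $S$ is a derivation with $Sp_1=0$, the product rule gives $\theta Ef=D(p_1f)-p_1Df$. Write $p_1P_\mu=\sum_\lambda u_{\lambda\mu}P_\lambda$. Then by (3.3),
$$(Xp_1+\theta E)\,[X]_\mu P_\mu=\sum_\lambda u_{\lambda\mu}\,(X+\varepsilon_\lambda-\varepsilon_\mu)[X]_\mu\,P_\lambda=\sum_\lambda u_{\lambda\mu}\,[X]_\lambda P_\lambda .$$
The last step uses Lemma 3 and (3.2). The $u_{\lambda\mu}$ do not involve $X$, so the lemma follows by induction on $n$. $\square$

PROOF OF THEOREM 1. We have
$$K=\exp\Big(\frac X\theta\sum_r\frac{p_r}r\Big)=\sum_\mu\Big(\frac X\theta\Big)^{\ell(\mu)}\frac{p_\mu}{z_\mu}.$$
So $\langle K,p_\mu\rangle=X^{\ell(\mu)}$; that is, pairing with $K$ sets every $p_r$ equal to $X$. Lemma 4 now gives

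$$P_\lambda\big|_{p_1=p_2=\cdots=X}=a_\lambda[X]_\lambda,\qquad\text{where }a_\lambda=b_\lambda\langle P_\lambda,P_\lambda\rangle.\tag{4.2}$$

Comparing coefficients of $X^{|\lambda|}$ shows that $a_\lambda$ is the coefficient of $p_1^{|\lambda|}$ in $P_\lambda$.

We compute $a_\lambda$ and $b_\lambda$ by induction, starting from $a_\emptyset=b_\emptyset=1$. Note that deleting the first row or column leaves the hook lengths of the other squares unchanged.

*Take $X=\ell$, where $\ell=\ell(\lambda)$.* Setting every $p_r$ equal to $\ell$ means evaluating in $\ell$ variables, all equal to $1$. So Lemma 2(a) and (4.2) give
$$a_\lambda[\ell]_\lambda=a_{\lambda^{\rm c}}[\ell]_{\lambda^{\rm c}}.$$
Every factor in these brackets is positive. The diagram of $\lambda$ is that of $\lambda^{\rm c}$ together with the last square $(i,\lambda_i)$ of each row. This square contributes the factor
$$\ell+\theta(\lambda_i-1)-(i-1)=h_*(i,1).$$
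Hence $a_\lambda=1/\prod_{s\in\lambda}h_*(s)$.

*Take $X=-\theta k$, where $k=\lambda_1$.* Now $K=\prod_a(1-x_a)^k$ has degree $k$ in $x_0$, with leading coefficient $(-1)^kK$. So (4.1) and Lemma 4 give
$$b_\lambda[-\theta k]_\lambda=(-1)^k\,b_{\lambda^{\rm r}}[-\theta k]_{\lambda^{\rm r}}.$$
Every factor in these brackets is negative. The diagram of $\lambda$ is that of $\lambda^{\rm r}$ together with the last square $(\lambda'_j,j)$ of each of the $k$ columns. This square contributes the factor
$$-\theta k+\theta(j-1)-(\lambda'_j-1)=-h^*(1,j).$$
Hence $b_\lambda=1/\prod_{s\in\lambda}h^*(s)$.

In particular $a_\lambda\neq0$, so $J_\lambda=P_\lambda/a_\lambda$ is defined, and
$$\langle J_\lambda,J_\lambda\rangle=\frac{\langle P_\lambda,P_\lambda\rangle}{a_\lambda^2}=\frac1{a_\lambda b_\lambda}=j_\lambda .$$
By (2.1) and (3.1), the $g_\lambda$ are an orthonormal basis of $L^2(1/\pi)$. By (3.1) and (3.3), $g_\lambda$ is a left eigenvector with eigenvalue $1-\theta+\varepsilon_\lambda/\binom n2=\beta_\lambda$. $\square$

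REMARKS. 1) The operator $D$ is the Laplace–Beltrami operator. Its connection with the chain is due to Hanlon (1992). Equation (3.3) is Theorem 3.1 of Stanley (1989), and deducing it from triangularity and self-adjointness is the standard argument.

2) The statements of Lemmas 2–4 are known. Lemma 2(a), and its use at $X=\ell$ to find the lower hook lengths, come from Stanley (1989, Section 5). Lemma 2(b) is a special case of the branching rule, and Lemma 3 is a weak form of the Pieri rule. Equation (4.2) is Stanley's Theorem 5.4. The commutator expression for $E$ appears in Lassalle (2008, Section 4.3) and, in adjoint form, in Cai and Jing (2012). There it is used together with the known Pieri coefficients.

3) The expansion of $K$ is the binomial theorem for Jack functions. It is usually deduced from the Cauchy identity together with the evaluation and norm formulas. What appears to be new here is running the argument in the other direction. Lemma 4 needs only the one-square statement of Lemma 3, with no values for the $u_{\lambda\mu}$, and that statement can be read from leading coefficients. The point $X=-\theta\lambda_1$ then takes the place of duality.

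## 5. The rate of convergence from the identity

Write $\|\cdot\|$ for total variation distance.

**THEOREM 2.** *Let $n\ge2$, $0<\theta<1$ and $c\ge3$. If $k\ge\frac n{2\theta}(\log n+2c)$, then*
$$4\,\|M^k(\mathrm{id},\cdot)-\tilde\pi\|^2\le12e^{-c}+2\theta^{c}.$$

PROOF. Put $w_\lambda=\theta^nn!\,\Pi/j_\lambda=j_{(n)}/j_\lambda$. The identity is a conjugacy class by itself and $C(\lambda,1^n)=1$. So Theorem 1 gives

$$\Pi\,M^q(\mathrm{id},\mathrm{id})=\sum_{\lambda\vdash n}w_\lambda\beta_\lambda^q\qquad(q=0,1,2,\dots).\tag{5.1}$$

By Cauchy–Schwarz and reversibility,

$$4\,\|M^k(\mathrm{id},\cdot)-\tilde\pi\|^2\le\Pi\,M^{2k}(\mathrm{id},\mathrm{id})-1=\sum_{\lambda\ne(n)}w_\lambda\beta_\lambda^{2k}.\tag{5.2}$$

The case $q=0$ of (5.1) shows that $\sum_{\nu\vdash r}1/j_\nu=1/(\theta^rr!)$ for $r\ge2$. This also holds for $r=1$.

Consider the $\lambda$ with $\lambda_1=n-r$, where $r\ge1$. From the hook lengths, $j_\lambda\ge j_{(n-r)}\,j_{\lambda^{\rm r}}$ and $j_{(n)}/j_{(n-r)}\le(\theta n^2)^r$. Hence
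$$\sum_{\lambda_1=n-r}w_\lambda\le\frac{n^{2r}}{r!}\le\Big(\frac{en^2}r\Big)^r.$$
Next, $\sum_{i<j}\lambda_i\lambda_j=\frac12\sum_i\lambda_i(n-\lambda_i)$ is at least $r(n-r)$ and at least $rn/2$. With $\rho=\min(r,n/2)$, this gives
$$1-\beta_\lambda\ge\theta\tbinom n2^{-1}\sum_{i<j}\lambda_i\lambda_j\ge\frac{2\theta r(n-\rho)}{n^2}.$$

Let $q$ be the least odd integer with $q\ge\frac n\theta(\log n+c)$. If $\beta_\lambda>0$, the last bound yields $\beta_\lambda^q\le(n^{-2+2\rho/n}e^{-c})^r$. The function $n^{2\rho/n}/\rho$ is log-convex on $1\le\rho\le n/2$, so
$$n^{2\rho/n}/r\le n^{2\rho/n}/\rho\le\max(n^{2/n},2)<6/e.$$
Combining these bounds,

$$\sum_{\lambda\ne(n),\ \beta_\lambda>0}w_\lambda\beta_\lambda^q\le\sum_{r\ge1}(6e^{-c})^r\le12e^{-c}\le1.\tag{5.3}$$

Since $q$ is odd and (5.1) is nonnegative,
$$\sum_{\beta_\lambda<0}w_\lambda|\beta_\lambda|^q\le\sum_{\beta_\lambda>0}w_\lambda\beta_\lambda^q\le2.$$
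Finally, $2k\ge q-2+cn/\theta\ge q+c$, and $\beta_\lambda\ge-\theta$ because $n(\lambda)\le\binom n2$. So the positive eigenvalues contribute at most $12e^{-c}$ to (5.2), and the negative ones at most $2\theta^c$. $\square$

REMARKS. 1) Theorem 2 implies the bound outlined by Diaconis and Hanlon (1992, Section 4, Theorem 2), where the coefficient of $n\log n$ is larger than $1/(2\theta)$. The coefficient $1/(2\theta)$ is due to Jiang (2015), who also proves a matching lower bound.

2) Grouping by the first row goes back to Diaconis and Shahshahani (1981), and the estimates leading to (5.3) are cruder forms of Jiang's. The use of an odd return probability to control negative eigenvalues is borrowed from Diaconis and Saloff-Coste (1996).
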